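# Bicriteria Approximation for Budgeted Opinion Dynamics with Varying Susceptibility to Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

The budgeted Opinion Susceptibility Problem asks for a limited change to the agents' resistance parameters that minimizes their average equilibrium opinion, a number in $[0,1]$. Its L0- and L1-budgeted variants are NP-hard. This paper shows that both can be approximated once the budget is enlarged, on any directed network satisfying the usual convergence condition. For $\lambda\ge1$ and fixed $\varepsilon>0$, a deterministic polynomial-time algorithm spends at most $(1+\varepsilon)\lambda$ times the L1 budget and comes within $1/\lambda$ of the optimum for the original budget. With $O(\delta^{-1}\log n)$ times the budget, where $n$ is the number of agents and $0<\delta\le1$, it comes within a factor $1+\delta$. The same holds for the L0 budget, with additive error $2/\lambda$.

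The additive guarantees are nearly best possible, assuming the Small-Set Expansion Hypothesis and P ≠ NP. No constant error below 1 is achievable with the original budget, and error $\lambda^{-1-o(1)}$ is unavoidable with $\lambda$ times the budget as $\lambda$ grows.

## 1 Introduction

A planner who can make people more or less open to persuasion can move the opinion of a whole network. This paper determines, up to a lower-order factor and under a standard hardness hypothesis, how much extra budget an efficient planner needs to come within a given distance of an optimal one.

### 1.1 Background

Abebe et al. [1] introduced the Opinion Susceptibility Problem in the Friedkin–Johnsen model. They proved that the L0-budgeted variant, in which at most $k$ agents are modified, is NP-hard and that its objective is neither submodular nor supermodular. They also asked whether the budgeted problem has any approximation algorithm. Chan et al. [2] solved the unbudgeted variant in polynomial time. C. S. Lee's report [3], which is the starting point of this paper, proves that the L1-budgeted variant is NP-hard (see also Chan and Lee [4]) and leaves its approximability open.

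The available algorithms are greedy heuristics [1][5] and projected gradient methods [3][6]. Marumo et al. [6] prove convergence to stationary points for Lp budgets with $p\ge1$. None of these works bounds the gap to the global optimum.

Guarantees are known for interventions in one direction only. Gionis et al. [7] use submodularity to choose agents whose opinions are fixed at the desired extreme. The closest result we know is the $(1/2-\varepsilon)$-approximation of Désir et al. [8] for cardinality-constrained assortment optimization under the Markov chain choice model. In our terms, it approximates the *decrease* of the objective when resistances can only be raised from 0 to 1. The general problem also allows resistances to be lowered, and such changes can be useless unless many are made together.

### 1.2 Objectives

We seek guarantees for the general problem. Let $f$ be the average equilibrium opinion and OPT its minimum under the given budget. Define $\varphi(0):=0$ and
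$$\varphi(t):=t\cdot\min\{1+\ln(1/t),\ 2+\ln n\}\qquad(0<t\le1).$$
The main result, Theorem 5.3, is a polynomial-time algorithm that uses at most $(1+\varepsilon)\lambda$ times the L1 budget and returns a resistance vector $\alpha$ with
$$f(\alpha)\le \mathrm{OPT}+\frac{\varphi(f(\alpha))}{\lambda}.$$
This inequality has two consequences.

- The additive error is at most $1/\lambda$, however large the network and however small the resistances.
- The ratio is at most $1+\delta$ when $\lambda\ge(1+1/\delta)\min\{1+\ln(1/\mathrm{OPT}),\,2+\ln n\}$.

Corollary 5.4 extends the result to Lp budgets for fixed integers $p\ge2$. Theorem 6.5 proves it for the L0 budget, with $\varphi(t)+t$ in place of $\varphi(t)$.

We also prove lower bounds for both the L0 and L1 budgets, assuming P ≠ NP. Under the Small-Set Expansion Hypothesis, the original budget permits no constant additive error below 1 (Theorem 3.3). Under the same hypothesis, for large $\lambda$, a budget enlarged $\lambda$ times does not permit error $\lambda^{-1}e^{-C\sqrt{\ln\lambda}}$, where $C$ is an absolute constant (Theorem 3.4). Under the Unique Games Conjecture, no constant enlargement permits a constant ratio (Theorem 3.5). The hard instances are directed and have agent-specific resistance ranges.

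The algorithms give each agent an allowance and solve the unbudgeted problem within these allowances. From the solution they compute a price for each agent. The prices bound the advantage of *every* other solution, however distant, which the gradient of a non-convex function cannot do. An entropy inequality shows that the allowances themselves have a small total price. Multiplicative weights then finds allowances for which the optimum has little advantage.

### 1.3 Outline

Section 2 describes the model. Section 3 proves the lower bounds and is not needed afterwards. Section 4 proves the two inequalities behind the algorithms. Sections 5 and 6 treat the L1 and L0 budgets, and Section 7 concludes.

## 2 Preliminaries

This section fixes the notation and recalls the solution of the unbudgeted variant. Vector inequalities are entrywise, $x_+:=\max\{x,0\}$, and all input numbers are rational.

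### 2.1 Opinion dynamics model

The agents $[n]$ have innate opinions $s\in[0,1]^n$ and a row-stochastic interaction matrix $P$. We say that $i$ *listens to* $j$ with weight $P_{ij}$. The resistance vector $\alpha$ lies in a box $[l,u]\subseteq[0,1]^n$.

Throughout, we assume the following **convergence condition**: from every agent there is a directed path in $P$, possibly of length zero, to an agent $j$ with $l_j>0$. This includes the settings of [2][4][6]. With $A=\mathrm{Diag}(\alpha)$, the matrix
$$M(\alpha):=[I-(I-A)P]^{-1}=\sum_{t\ge0}\big((I-A)P\big)^t$$
then exists, is nonnegative, and is entrywise nonincreasing in $\alpha$. The dynamics $z^{(t+1)}=As+(I-A)Pz^{(t)}$ converge to $z(\alpha):=M(\alpha)As$. The definition of $M=M(\alpha)$ gives
$$M\alpha=\mathbf 1,\qquad (1-\alpha_i)(PM)_{ii}=M_{ii}-1.\tag{1}$$

As in [1][7], consider a walk that stops at its current agent $j$ with probability $\alpha_j$ and otherwise moves according to $P$. Then $z_i(\alpha)$ is the expected innate opinion at the end of a walk from $i$, and $M_{ji}$ is the expected number of visits to $i$ by a walk from $j$.

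Let $F_{ji}(\alpha)$ be the probability that a walk from $j$ visits $i$. Put
$$q_i(\alpha):=\sum_jP_{ij}F_{ji}(\alpha),\qquad \Delta_i(t;\alpha):=1-(1-t)q_i(\alpha).$$
Both $F_{ji}$ and $q_i$ are independent of $\alpha_i$ and nonincreasing in $\alpha$. Also, $\Delta_i(t;\alpha)>0$ for $t\in[l_i,u_i]$. Summing over the number of returns to $i$ gives
$$M_{ji}=\frac{F_{ji}(\alpha)}{\Delta_i(\alpha_i;\alpha)},\qquad (PM)_{ii}=\frac{q_i(\alpha)}{\Delta_i(\alpha_i;\alpha)}.\tag{2}$$

### 2.2 The budgeted and unbudgeted variants

**Definition 2.1** (Budgeted variants). Let $f(\alpha):=\frac1n\mathbf 1^Tz(\alpha)$. Given an initial vector $\alpha^{(0)}\in[l,u]$ and a budget $b>0$, define
$$\mathrm{OPT}_p(b):=\min\{f(\alpha):\alpha\in[l,u],\ \|\alpha-\alpha^{(0)}\|_p\le b\},$$
where $\|\cdot\|_0$ counts nonzero coordinates.

Additive guarantees carry over to maximization by replacing $s$ with $\mathbf 1-s$. We use the solvability of the unbudgeted variant [2] in the following standard form.

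**Lemma 2.2** (Box optimum). Given a box $[a,h]\subseteq[l,u]$, one can compute in polynomial time a vertex $\alpha$ of the box such that $z:=z(\alpha)\le z(\beta)$ for all $\beta\in[a,h]$. Moreover, $\alpha_i=h_i$ if $s_i<(Pz)_i$, and $\alpha_i=a_i$ otherwise.

*Proof.* Maximize $\mathbf 1^Tz$ subject to $z_i\le ts_i+(1-t)(Pz)_i$ for all $i$ and $t\in\{a_i,h_i\}$. The zero vector is feasible. Every feasible $z$ satisfies $z\le z(\beta)$ for all $\beta\in[a,h]$, because $M(\beta)\ge0$. At an optimum, each $i$ has a tight constraint, since otherwise $z_i$ could be increased. Hence $z=z(\alpha)$ for the stated $\alpha$. ∎

## 3 Hardness of Approximation

This section shows that extra budget is necessary and bounds from below how much is needed. We first state the hardness assumption and derive a spectral consequence of it.

For a regular graph on a vertex set $V$, let $W$ be the lazy random walk matrix, which stays put with probability $1/2$. Inner products and norms in this section use the uniform probability measure $\mu$ on $V$. For a stationary step $(v,v')$ of $W$, put
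$$\mathrm{cut}(S):=\Pr[v\in S,\ v'\notin S],\qquad \mathcal E(x):=\langle x,(I-W)x\rangle=\tfrac12\mathbb E\,(x(v)-x(v'))^2.$$
For standard Gaussians $X,Y$ with correlation $1-\eta/2$, define $G_\eta$ by $G_\eta(\Pr[X\ge t])=\Pr[X\ge t>Y]$. This function is continuous and positive on $(0,1)$.

The following is due to Raghavendra, Steurer and Tulsiani [9, Theorem 3.5]. We use the formulation for regular graphs in [10, Conjecture 2.19], rewritten for the lazy walk.

**Fact 3.1** (Hardness of expansion). Assume the Small-Set Expansion Hypothesis. For every integer $K\ge2$ and all $\eta,\zeta\in(0,1)$, it is NP-hard to distinguish the following cases.

- *Yes:* some set $S$ has $\mu(S)=1/K$ and $\mathrm{cut}(S)\le\eta/K$.
- *No:* every set $S$ has $\mathrm{cut}(S)\ge\frac12G_\eta(\mu(S))-\zeta$.

We always take $\zeta=1/(100K^2)$, and we write $\mu_\eta:=\Pr[X\ge\eta^{-1/2}]=e^{-O(1/\eta)}$. The next lemma is the usual Cheeger argument.

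**Lemma 3.2** (Functions of small support). In the No case, suppose that $x:V\to[0,1]$ has support of measure at most $\mu_\eta$ and that $\|x\|^2\ge K^{-2}$. Then $\mathcal E(x)\ge\|x\|^2/20000$.

*Proof.* Write $Y=(1-\eta/2)X+\nu X'$, where $X'$ is an independent standard Gaussian and $\nu\ge\sqrt{\eta/2}$. For $t\ge\eta^{-1/2}$, we have $\Pr[X\ge t+\sqrt\eta\mid X\ge t]\le e^{-t\sqrt\eta}\le1/e$. If $t\le X<t+\sqrt\eta$ and $X'\le-\sqrt2$, then $Y<t$. Since $(1-1/e)\Pr[X'\le-\sqrt2]>1/25$, every set with $\mu(S)\le\mu_\eta$ has $\mathrm{cut}(S)\ge\mu(S)/50-\zeta$.

Integrate this bound over the sets $\{x^2>t\}$ for $t\in[0,1]$, and apply the Cauchy–Schwarz inequality:
$$\frac{\|x\|^2}{100}\le\frac{\|x\|^2}{50}-\zeta\le\frac12\mathbb E\,|x(v)^2-x(v')^2|\le\sqrt{2\mathcal E(x)}\,\|x\|.\qquad∎$$

The next two reductions use the same components.

- A *gate* is a path of $J=2K^2$ agents, each except the last listening to the next. These agents have innate opinion 1, initial resistance 1 and range $[0,1]$. *Opening* a gate means setting all its resistances to 0, which costs $J$ in either norm. Listening to a gate means listening to its first agent.
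- The *sink* has innate opinion 0 and resistance fixed at 1, and listens to itself.
- The *followers* are identical agents with innate opinion 0 and resistance fixed at 0. We add enough of them to form a fraction at least $1-K^{-2}$ of the agents.

Let $\omega(\alpha)$ be the probability that a walk from a follower ends at the sink. Then $|f(\alpha)-(1-\omega(\alpha))|\le K^{-2}$. Since $\|\alpha-\alpha^{(0)}\|_1\le\|\alpha-\alpha^{(0)}\|_0$, it suffices to analyse the No case for the L1 budget.

**Theorem 3.3.** Assume the Small-Set Expansion Hypothesis. For $p\in\{0,1\}$ and every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}_p(b)\le\delta$ from $\mathrm{OPT}_p(b)\ge1-\delta$.

*Proof.* **Reduction Construction.** Put $\tau=\delta/8$. Choose $\eta$ with $\sqrt\eta$ rational and less than $\tau^2/40000$, then choose $K$ sufficiently large. Put $\theta=\sqrt\eta/K$.

Create a gate for each $v\in V$. Its last agent listens to the sink with weight $\theta$ and to gate $v'$ with weight $(1-\theta)W_{vv'}$. The followers listen uniformly to all gates. Set $b=J|V|(1-1/K)$.

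**Forward Direction.** In the Yes case, open every gate outside $S$. The walk fails to reach the sink only if it starts in $S$ or later enters $S$. Hence $1-\omega\le1/K+\mathrm{cut}(S)/\theta\le1/K+\sqrt\eta$, and $f\le\delta$.

**Backward Direction.** In the No case, let $\alpha$ be feasible. The gates retain total resistance at least $J|V|/K$. So the set $T$ of gates that retain at least $J/(2K)=K$ has $\mu(T)\ge1/(2K)$. A walk passes such a gate with probability at most $e^{-K}$.

Let $x=0$ on $T$ and $x=\theta+(1-\theta)Wx$ outside $T$. This is the probability of reaching the sink before $T$ when all other gates are open. Therefore $\omega\le\mathbb Ex+e^{-K}$. Also, $\mathcal E(x)=\theta(\mathbb Ex-\langle x,Wx\rangle)\le\theta$.

Suppose that $\mathbb Ex\ge4\tau$, so that $\mu\{x\ge2\tau\}\ge2\tau$. There are two cases.

If $\mu\{x<\tau\}\le\mu_\eta$, apply Lemma 3.2 to $(1-x/\tau)_+$, which equals 1 on $T$. This gives $\theta/\tau^2\ge1/(40000K)$, contrary to the choice of $\eta$.

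Otherwise, every set $\{x<t\}$ with $t\in[\tau,2\tau]$ has measure in $[\mu_\eta,1-2\tau]$. Its cut is thus at least $\kappa-\zeta$, where $\kappa>0$ depends only on $\eta$ and $\tau$. Integrating over $t$ gives
$$\tau(\kappa-\zeta)\le\mathbb E\,(x(v')-x(v))_+\le\sqrt{\mathcal E(x)}\le\sqrt\theta,$$
which is false for large $K$.

Hence $\omega\le\delta/2+e^{-K}$, and $f\ge1-\delta$. ∎

**Theorem 3.4.** Assume the Small-Set Expansion Hypothesis and P ≠ NP. There is a constant $C$ such that, for $p\in\{0,1\}$ and every sufficiently large constant $\lambda$, no polynomial-time algorithm always finds $\alpha\in[l,u]$ with
$$\|\alpha-\alpha^{(0)}\|_p\le\lambda b\quad\text{and}\quad f(\alpha)\le\mathrm{OPT}_p(b)+\lambda^{-1}e^{-C\sqrt{\ln\lambda}}.$$

*Proof.* **Reduction Construction.** Put
$$\eta=1/\lceil\sqrt{\ln\lambda}\,\rceil,\qquad \ell=2\lceil10^5\ln\lambda\rceil,\qquad K=\lceil2\lambda(\ell+1)/\mu_\eta\rceil.$$
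Then $K=\lambda e^{O(\sqrt{\ln\lambda})}\le\lambda^2$. Create a gate $(j,v)$ for each $0\le j\le\ell$ and $v\in V$. Its last agent listens to gate $(j+1,v')$ with weight $W_{vv'}$ if $j<\ell$, and to the sink if $j=\ell$. The followers listen uniformly to the gates $(0,v)$. Set $b=(\ell+1)J|V|/K$.

For $T\subseteq V$, let $W_T$ be the restriction of $W$ to $T$. The probability that a stationary $j$-step walk lies entirely in $T$ is $\sigma_j(T):=\langle\mathbf 1_T,W_T^j\mathbf 1_T\rangle$. Since $W$ is lazy, these numbers are the moments of a measure on $[0,1]$ of mass $\mu(T)$.

**Forward Direction.** In the Yes case, open all gates $(j,v)$ with $v\in S$. By Jensen's inequality,
$$\omega=\sigma_\ell(S)\ge(1-\eta)^\ell/K=\lambda^{-1}e^{-O(\sqrt{\ln\lambda})}.$$

**Backward Direction.** In the No case, let $\alpha$ spend at most $\lambda b$. Let $T$ consist of those $v$ for which some gate $(j,v)$ receives at least $J/2$ of this spending. Then $\mu(T)\le2\lambda(\ell+1)/K\le\mu_\eta$. By the AM–GM inequality, a gate $(j,v)$ with $v\notin T$ is passed with probability at most $2^{-J}$. Hence $\omega\le\sigma_\ell+K^{-2}$, where $\sigma_j=\sigma_j(T)$.

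The function $x=W_T^{\ell/2}\mathbf 1_T$ takes values in $[0,1]$, vanishes outside $T$, and has $\|x\|^2=\sigma_\ell$. Hölder's inequality gives $\sigma_{\ell+1}\ge\sigma_\ell^{1+1/\ell}$, so
$$\mathcal E(x)=\sigma_\ell-\sigma_{\ell+1}\le\frac{\sigma_\ell\ln(1/\sigma_\ell)}{\ell}.$$
If $\sigma_\ell\ge K^{-2}$, Lemma 3.2 yields $\ell\le40000\ln K$, which is false. Thus $\omega\le2K^{-2}$.

The optimum in the Yes case is therefore below every value attainable in the No case by at least $(1-\eta)^\ell/K-4K^{-2}$. This exceeds $\lambda^{-1}e^{-C\sqrt{\ln\lambda}}$ for a suitable $C$. ∎

The last reduction starts from Length-Bounded Vertex Cut. Given an undirected graph with terminals $v_0,v_1$, this problem asks for the fewest nonterminal vertices that meet every $v_0$–$v_1$ path with fewer than $\ell$ edges. E. Lee [11, Theorem 1.3] proved that, under the Unique Games Conjecture, it is NP-hard to approximate within $\Omega(\ell)$ for infinitely many constants $\ell$.

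**Theorem 3.5.** Assume the Unique Games Conjecture and P ≠ NP. For $p\in\{0,1\}$ and every constant $\lambda\ge1$, there is $c>0$ such that no polynomial-time algorithm always finds $\alpha\in[l,u]$ with $\|\alpha-\alpha^{(0)}\|_p\le\lambda b$ and $f(\alpha)\le n^c\,\mathrm{OPT}_p(b)$.

*Proof.* **Reduction Construction.** Fix $\ell$ for which the ratio $2\lambda$ is hard. Given a graph with $N$ vertices, put $\rho=(2N)^{-\ell}$. Each vertex is an agent that listens uniformly to its neighbours, or to itself if it has none.

Agent $v_1$ has innate opinion 1 and resistance fixed at 1. The other vertices have innate opinion 0 and initial resistance $1-\rho$. This resistance is fixed for $v_0$ and has range $[1-\rho,1]$ for nonterminals. Add $N\rho^{-\ell}$ agents with resistance fixed at 0 who listen to $v_0$. Try every value $k\ge1$ for the optimal cut size, with $b=k$ if $p=0$ and $b=\rho k$ if $p=1$.

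**Forward Direction.** Giving resistance 1 to an optimal cut yields $z_{v_0}\le\rho^\ell$. So $n\,\mathrm{OPT}_p(b)\le2N$ for the correct $k$.

**Backward Direction.** If $\alpha$ spends at most $\lambda b$, then at most $2\lambda k$ nonterminals have $\alpha_v\ge1-\rho/2$. If they do not form a feasible cut, then $z_{v_0}\ge(\rho/(2N))^{\ell-1}=2N\rho^\ell$, so $nf(\alpha)\ge2N^2$. Any ratio below $N$ therefore gives a $2\lambda$-approximate cut. Since $n\le N^{2\ell^2+2}$, we can take $c=1/(2\ell^2+3)$. ∎

## 4 Global Properties of the Objective Function

This section compares the optimum of a box with the points outside it. Fix $[a,h]\subseteq[l,u]$, let $\alpha$ and $z$ be given by Lemma 2.2, and put $y:=Pz$.

### 4.1 Soft resistances

The gradient of $f$ is expressed through $M(\alpha)$. This matrix is a poor guide to large changes, because an agent with resistance 1 hides everything behind it. We therefore soften the threshold rule of Lemma 2.2. Define
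$$\tilde\alpha_i:=\begin{cases}a_i+(h_i-a_i)(1-s_i/y_i)&\text{if }s_i<y_i,\\ a_i&\text{otherwise,}\end{cases}\qquad c_i:=1-\tilde\alpha_i,\qquad r^T:=\frac1n\mathbf 1^TM(\tilde\alpha).$$
Then $\tilde\alpha\in[a,h]$ and $r\ge0$. Substitution shows that in both cases
$$z_i=a_is_i+c_iy_i.\tag{3}$$
Thus $z=M(\tilde\alpha)\mathrm{Diag}(a)s$, and
$$\sum_ir_ia_is_i=f(\alpha).\tag{4}$$

### 4.2 A global lower bound

The next lemma bounds the advantage of any competitor by a sum with one term per agent.

**Lemma 4.1** (Separable bound). For every $\beta\in[l,u]$,
$$f(\alpha)-f(\beta)\le\sum_ir_i\left[s_i(a_i-\beta_i)_++(y_i-s_i)_+(\beta_i-h_i)_+\frac{\Delta_i(h_i;h)}{\Delta_i(\beta_i;h)}\right].$$
The fraction is at most 1 whenever $\beta_i>h_i$.

*Proof.* Let $\alpha'$ be the optimum of the larger box $[\min(a,\beta),\max(h,\beta)]$. Put $z'=z(\alpha')$, $y'=Pz'$ and $D=z-z'$. By Lemma 2.2, $D\ge0$ and $f(\alpha)-f(\beta)\le\frac1n\mathbf 1^TD$.

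The function $\Theta_i(v):=\min_{t\in[a_i,h_i]}\big(ts_i+(1-t)v\big)$ is concave, with $\Theta_i(0)=a_is_i$ and $\Theta_i(y_i)=z_i$. Since $0\le y'_i\le y_i$, concavity and (3) give
$$\Theta_i(y'_i)\ge a_is_i+c_iy'_i=z_i-c_i(PD)_i.$$
Each agent falls into one of three cases.

1. If $\alpha'_i\in[a_i,h_i]$, then $z'_i\ge\Theta_i(y'_i)$. Hence $D_i\le c_i(PD)_i$.
2. If $\alpha'_i=\beta_i<a_i$, then $z'_i=a_is_i+(1-a_i)y'_i-(a_i-\beta_i)(s_i-y'_i)\ge\Theta_i(y'_i)-(a_i-\beta_i)s_i$. Hence $D_i\le c_i(PD)_i+(a_i-\beta_i)s_i$.
3. If $\alpha'_i=\beta_i>h_i$, then $z_i\le h_is_i+(1-h_i)y_i=\beta_is_i+(1-\beta_i)y_i+(\beta_i-h_i)(y_i-s_i)$. Hence $D_i\le(1-\beta_i)(PD)_i+(\beta_i-h_i)(y_i-s_i)_+$.

Let $d_i\ge0$ be the additive term in the bound on $D_i$. Obtain $\gamma$ from $\tilde\alpha$ by raising each coordinate in case 3 to $\beta_i$. Then $D\le(I-\mathrm{Diag}(\gamma))PD+d$, so $D\le M(\gamma)d$.

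Since $\gamma\ge\tilde\alpha$, the average entry of column $i$ of $M(\gamma)$ is at most $r_i$. For an agent $i$ in case 3, more is true. By (2), raising coordinate $i$ alone already multiplies column $i$ of $M(\tilde\alpha)$ by
$$\frac{\Delta_i(\tilde\alpha_i;\tilde\alpha)}{\Delta_i(\beta_i;\tilde\alpha)}\le\frac{\Delta_i(h_i;\tilde\alpha)}{\Delta_i(\beta_i;\tilde\alpha)}\le\frac{\Delta_i(h_i;h)}{\Delta_i(\beta_i;h)}\le1.$$
The middle inequality holds because $q_i(\tilde\alpha)\ge q_i(h)$ and $\frac{1-(1-h_i)q}{1-(1-\beta_i)q}$ decreases in $q$. Raising the other coordinates cannot increase the column. Averaging the entries of $D\le M(\gamma)d$ proves the lemma. ∎

### 4.3 An entropy inequality

The weights $r_i$ can be exponentially large in the input length. The next lemma shows that the weighted sum needed by the algorithms is nevertheless at most 1. Define
$$w_i:=(y_i-s_i)_+\frac{(h_i-a_i)(1-h_i)}{1-a_i},$$
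with $w_i:=0$ if $a_i=1$.

**Lemma 4.2** (Entropy inequality). $\sum_ir_i(a_is_i+w_i)\le\varphi(f(\alpha))$.

*Proof.* Write $f=f(\alpha)$. If $f=0$, then $y=0$ and $w=0$, so the claim follows from (4). Assume $f>0$.

For $Z>0$, let $\Psi(v):=v\ln(Z/v)$, with $\Psi(0)=0$. This function is concave on $[0,\infty)$ and nonnegative on $[0,Z]$. We first show that
$$\Psi(z_i)\ge a_i\Psi(s_i)+c_i\Psi(y_i)+w_i.\tag{5}$$
If $c_i=1-a_i$, then $w_i=0$, and (5) follows from (3) and concavity. If $c_i=0<1-a_i$, then $h_i=1$ and $s_i=0$, so both sides vanish. In the remaining case, $s_i<y_i$ and $0<c_i<1-a_i$. By (3) and concavity,
$$\Psi(z_i)\ge a_i\Psi(s_i)+(1-a_i)\Psi\!\left(\frac{c_iy_i}{1-a_i}\right)=a_i\Psi(s_i)+c_i\Psi(y_i)+c_iy_i\ln\frac{1-a_i}{c_i}.$$
Since $\ln t\ge1-1/t$ and $c_i\ge1-h_i$, the last term is at least
$$c_iy_i\,\frac{1-a_i-c_i}{1-a_i}=c_i\,\frac{(h_i-a_i)(y_i-s_i)}{1-a_i}\ge w_i.$$
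This proves (5). Applying $\Psi$ entrywise, we also have $\Psi(y)\ge P\Psi(z)$ by Jensen's inequality.

First take $Z=1$. Then $\Psi(s_i)\ge0$, so $(I-\mathrm{Diag}(c)P)\Psi(z)\ge w$. Multiplying by $r^T$ gives
$$r^Tw\le\frac1n\sum_i\Psi(z_i)\le\Psi(f)=f\ln(1/f).$$

Next take $Z=nf$, which is at least every $z_i$ and $y_i$. We claim that
$$\Psi(z_i)\ge c_i\Psi(y_i)+w_i-a_is_i.$$
For $s_i\le Z$, this follows from (5). For $s_i>Z$, we have $w_i=0$ and $0\le z_i-y_i\le a_is_i$. The function $\Psi(v)+v$ is nondecreasing on $[0,Z]$, so $\Psi(z_i)\ge\Psi(y_i)-a_is_i$, and the claim follows again. Multiplying by $r^T$ as before and using (4), we obtain
$$r^Tw\le f+\Psi(f)=f(1+\ln n).$$
Adding (4) to the smaller of the two bounds completes the proof. ∎

## 5 Algorithm for the L1-Budgeted Variant

This section turns Lemmas 4.1 and 4.2 into prices and uses the prices to allocate the budget.

### 5.1 Prices

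For an *allocation* $m\ge0$, take the box
$$a_i=\max\{l_i,\alpha^{(0)}_i-m_i\},\qquad h_i=\min\{u_i,\alpha^{(0)}_i+m_i\},$$
and let $\alpha(m)$ be its optimum. In the notation of Section 4, the *price* of agent $i$ is
$$g_i(m):=r_i\left[s_i\frac{a_i}{\alpha^{(0)}_i}+(y_i-s_i)_+\frac{1-h_i}{1-\alpha^{(0)}_i}\right],$$
where the first term is omitted if $a_i=l_i$ and the second is omitted if $h_i=u_i$. The denominators that remain are positive.

**Lemma 5.1** (L1 prices). Let $\alpha=\alpha(m)$ and $g=g(m)$. For every $\beta\in[l,u]$,
$$f(\alpha)-f(\beta)\le\sum_ig_i\,|\beta_i-\alpha^{(0)}_i|,\qquad\text{and}\qquad g^Tm\le\varphi(f(\alpha)).$$

*Proof.* If $\beta_i<a_i$, then $a_i>l_i$ and $a_i-\beta_i\le(\alpha^{(0)}_i-\beta_i)\,a_i/\alpha^{(0)}_i$. Symmetrically, if $\beta_i>h_i$, then $h_i<u_i$ and $\beta_i-h_i\le(\beta_i-\alpha^{(0)}_i)(1-h_i)/(1-\alpha^{(0)}_i)$. The first claim now follows from Lemma 4.1.

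If $a_i>l_i$, then $m_i\le\alpha^{(0)}_i$. If $h_i<u_i$, then
$$\frac{m_i}{1-\alpha^{(0)}_i}=\frac{h_i-\alpha^{(0)}_i}{1-\alpha^{(0)}_i}\le\frac{h_i-a_i}{1-a_i}.$$
Hence $g_im_i\le r_i(a_is_i+w_i)$, and Lemma 4.2 gives the second claim. ∎

### 5.2 The main algorithm

We search for an allocation by the multiplicative weights method [12], normalizing each step by its largest entry as in Garg and Könemann [13]. Decreasing $\varepsilon$ if necessary, we assume that $1/\varepsilon$ is an integer.

> **Algorithm 1: Reweighted Allocation**
>
> **Input:** Total allocation $B$; accuracy $\varepsilon$; a rule $m\mapsto(\alpha(m),g(m))$ with $g(m)\ge0$.
>
> **Output:** An allocation $m$ and its box optimum $\alpha(m)$.
>
> 1. Set $v\leftarrow\mathbf 1$ and $T\leftarrow\lfloor16n\varepsilon^{-2}\ln n\rfloor+1$.
> 2. For $t=1,\dots,T$:
>    - Set $m^t\leftarrow Bv/\|v\|_1$. Compute $\alpha(m^t)$ and $g^t=g(m^t)$.
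>    - If $g^t\ne0$, round each $g^t_i/\|g^t\|_\infty$ down to a multiple $\bar g_i$ of $\varepsilon/(8n)$, and set $v_i\leftarrow(1+\varepsilon\bar g_i/2)\,v_i$.
> 3. Return the iterate with the smallest $f(\alpha(m^t))$.

**Lemma 5.2** (A good iterate exists). For every $x\ge0$ with $\|x\|_1\le b$, some iteration $t$ satisfies
$$(g^t)^Tx\le(1+\varepsilon)\frac bB\,(g^t)^Tm^t.$$

*Proof.* Suppose not. Then no $g^t$ is zero. Put $\hat g^t=g^t/\|g^t\|_\infty$ and $G=\max_i\sum_t\hat g^t_i$. Each $\hat g^t$ has an entry equal to 1, so $G\ge T/n$. Summing the assumed inequalities after normalization gives $\sum_t(\hat g^t)^Tm^t/B\le G/(1+\varepsilon)\le(1-\varepsilon/2)G$. The final weights therefore satisfy
$$\ln\|v\|_1\le\ln n+\frac\varepsilon2\Big(1-\frac\varepsilon2\Big)G.$$
For a coordinate $i$ attaining $G$, the rounded values sum to at least $G-\varepsilon T/(8n)\ge(1-\varepsilon/8)G$. Since $1+\varepsilon\bar g_i/2\ge(1+\varepsilon/2)^{\bar g_i}$, we get
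$$\ln v_i\ge\Big(1-\frac\varepsilon8\Big)G\ln\Big(1+\frac\varepsilon2\Big)\ge\frac\varepsilon2\Big(1-\frac{3\varepsilon}8\Big)G.$$
Together these bounds give $G\le16\varepsilon^{-2}\ln n$, which contradicts $G\ge T/n$. ∎

On $[0,1]$, the function $\varphi$ is concave and nondecreasing, with $t\le\varphi(t)\le1$. In particular, $t-\varphi(t)/\lambda$ is convex and vanishes at 0. So if the inequality $t\le\mathrm{OPT}+\varphi(t)/\lambda$ holds at some $t$, it holds at every smaller nonnegative value. The same is true for $\varphi(t)+t$. We say that such a guarantee is *inherited* by better solutions.

**Theorem 5.3.** Given an instance satisfying the convergence condition, $\lambda\ge1$ and $\varepsilon\in(0,1]$, one can deterministically compute $\alpha\in[l,u]$ with
$$\|\alpha-\alpha^{(0)}\|_1\le(1+\varepsilon)\lambda b\qquad\text{and}\qquad f(\alpha)\le\mathrm{OPT}_1(b)+\frac{\varphi(f(\alpha))}\lambda.$$
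The algorithm solves $O(\varepsilon^{-2}n\log n)$ unbudgeted problems and linear systems, and its running time is polynomial in the input length and $1/\varepsilon$. In particular, $f(\alpha)\le\mathrm{OPT}_1(b)+1/\lambda$. Moreover, $f(\alpha)\le(1+\delta)\mathrm{OPT}_1(b)$ whenever $\delta>0$ and
$$\lambda\ge(1+1/\delta)\min\{1+\ln(1/\mathrm{OPT}_1(b)),\ 2+\ln n\}.$$

*Proof.* Run Algorithm 1 with $B=(1+\varepsilon)\lambda b$. Every iterate satisfies $\|\alpha(m^t)-\alpha^{(0)}\|_1\le B$. Let $\beta$ be optimal for budget $b$, and put $x_i=|\beta_i-\alpha^{(0)}_i|$. For the iteration supplied by Lemma 5.2, Lemma 5.1 gives
$$f(\alpha(m^t))-\mathrm{OPT}_1(b)\le(g^t)^Tx\le\frac{(g^t)^Tm^t}\lambda\le\frac{\varphi(f(\alpha(m^t)))}\lambda.$$
The returned iterate inherits this guarantee. The weights have $O(T\log(2n/\varepsilon))$ bits, so exact arithmetic takes polynomial time.

The additive bound follows from $\varphi\le1$. For the ratio, we may assume $f(\alpha)>\mathrm{OPT}_1(b)$. The condition on $\lambda$ then gives $\varphi(f(\alpha))/\lambda\le\frac\delta{1+\delta}f(\alpha)$, and the claim follows by rearranging. ∎

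Lemma 5.1 does not depend on the norm used for the budget. It therefore applies to the model of Marumo et al. [6] as well.

**Corollary 5.4.** For every fixed integer $p\ge2$, the budget and objective guarantees of Theorem 5.3 can be achieved for the Lp-budgeted variant in polynomial time.

*Proof.* Let $\mathcal B=\{m\ge0:\|m\|_p\le(1+\varepsilon)\lambda b\}$, and define $x$ as above from an Lp-optimal solution. The cube $Q=\lambda x+[0,\varepsilon\lambda b/n]^n$ lies in $\mathcal B$.

Run the central-cut ellipsoid method [14] from a ball containing $\mathcal B$. At a centre outside $\mathcal B$, use a hyperplane separating it from $\mathcal B$. At a centre $m\in\mathcal B$, record $\alpha(m)$ and compute $g=g(m)$. If $g=0$, stop, since $\alpha(m)$ is then optimal. Otherwise keep the half-space $\{m':g^Tm'\ge g^Tm\}$.

If $\alpha(m)$ violates the guarantee, Lemma 5.1 gives $\lambda g^Tx>g^Tm$, so this half-space contains $Q$. After polynomially many steps, the ellipsoid has smaller volume than $Q$. Hence some recorded solution satisfies the guarantee, and the best one inherits it. ∎

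## 6 Algorithm for the L0-Budgeted Variant

A small increase in resistance can have a large effect on a walk that returns to the same agent many times. Its size therefore does not measure what fraction of an agent it uses. This section defines a measure that accounts for returns and allows rounding with no loss in expectation.

### 6.1 Fractional agents

Fix a positive allocation $m$, and put
$$O:=\{i:m_i\ge2\},\qquad R:=\{i\notin O:\alpha^{(0)}_i<u_i\}.$$
Agents in $O$ may be changed freely, agents in $R$ may only have their resistance raised, and all other agents stay unchanged. Call $\gamma\in[l,u]$ *admissible* if it obeys these rules. For admissible $\gamma$ and $j\in R$, define
$$\xi_j:=\frac{\gamma_j-\alpha^{(0)}_j}{u_j-\alpha^{(0)}_j},\qquad \pi_j(\gamma):=\xi_j\,\frac{\Delta_j(u_j;\gamma)}{\Delta_j(\gamma_j;\gamma)},\qquad \Pi(\gamma):=\sum_{j\in R}\pi_j(\gamma).$$
When $\alpha^{(0)}_j=0$ and $u_j=1$, we have $\pi_j=\gamma_jM_{jj}$. This is the probability that $j$ is a root of the associated random spanning forest [15], which suggests the definition.

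By (2), $\pi_j(\gamma)=\xi_j+\kappa_j(PM(\gamma))_{jj}$, where
$$\kappa_j:=\xi_j(u_j-\gamma_j)\le\frac{(\gamma_j-\alpha^{(0)}_j)(1-\gamma_j)}{1-\alpha^{(0)}_j}\le\gamma_j(1-\gamma_j).\tag{6}$$

**Lemma 6.1** (Effect of one agent). Let $\gamma^0\le\gamma^1$ be admissible vectors that differ only in a coordinate $i\in[n]$. The differences $\pi_j(\gamma^0)-\pi_j(\gamma^1)$ for $j\in R\setminus\{i\}$ are nonnegative and sum to at most 1.

*Proof.* Write $M^0=M(\gamma^0)$ and $M^1=M(\gamma^1)$. The difference for $j$ equals $\kappa_j(P(M^0-M^1))_{jj}\ge0$. By (6) and (1), it is at most $\gamma^0_j(M^0-M^1)_{jj}$. The resolvent identity gives
$$(M^0-M^1)_{jj}=(\gamma^1_i-\gamma^0_i)\,M^1_{ji}\,(PM^0)_{ij}\le(PM^0)_{ij},$$
since $\gamma^1_iM^1_{ji}\le1$ by (1). The differences thus sum to at most $(PM^0\gamma^0)_i=1$. ∎

**Lemma 6.2** (Splitting). Let $\gamma$ be admissible, let $i\in R$, and put $\pi=\pi_i(\gamma)$. Obtain $\gamma^0$ and $\gamma^1$ by setting coordinate $i$ to $\alpha^{(0)}_i$ and $u_i$ respectively. Then $\pi\in[0,1]$, and each of the functions $H=f$ and $H=\pi_j$ for $j\in R$ satisfies
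$$H(\gamma)=(1-\pi)H(\gamma^0)+\pi H(\gamma^1).$$
Moreover, $0\le\Pi(\gamma^1)-\Pi(\gamma^0)\le1$.

*Proof.* Let coordinate $i$ take a variable value $t$, and write $\Delta(t)=\Delta_i(t;\gamma)$. Only row $i$ of the equilibrium equations depends on $t$. By Cramer's rule, the entries of $M$ and $z$ are affine functions of $t$ divided by a common determinant. The $(i,i)$ cofactor is constant and $M_{ii}=1/\Delta(t)$, so this determinant is proportional to $\Delta(t)$.

Hence $\Delta$, $\Delta M$ and $\Delta z$ are affine in $t$. It follows that $M(\gamma)$ and $z(\gamma)$ are averages of their values at $\gamma^0$ and $\gamma^1$, with weights
$$(1-\xi_i)\frac{\Delta(\alpha^{(0)}_i)}{\Delta(\gamma_i)}=1-\pi\qquad\text{and}\qquad\xi_i\frac{\Delta(u_i)}{\Delta(\gamma_i)}=\pi.$$
This proves the identity for $f$. It also proves it for $\pi_j$ with $j\ne i$, which is affine in $M$. For $j=i$, use $\pi_i(\gamma^0)=0$ and $\pi_i(\gamma^1)=1$. These two values and Lemma 6.1 give the last claim. ∎

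We now round by the method of conditional expectations.

**Lemma 6.3** (Rounding). Let $\alpha$ be admissible with $|O|+\Pi(\alpha)\le B$, and let $\delta>0$. In deterministic polynomial time, one can find $\alpha'\in[l,u]$ with
$$f(\alpha')\le(1+\delta)f(\alpha),\qquad\|\alpha'-\alpha^{(0)}\|_0\le B+\sqrt{B(1+1/\delta)}.$$

*Proof.* Call $j\in R$ *fractional* in $\gamma$ if $\alpha^{(0)}_j<\gamma_j<u_j$, and let $U(\gamma)$ be the sum of $\pi_j(\gamma)$ over fractional agents. Define
$$\Phi(\gamma):=\frac{f(\gamma)}{f(\alpha)}+\frac\delta B\Big[(\Pi(\gamma)-\Pi(\alpha))^2+U(\gamma)\Big].$$
Splitting a fractional agent gives positive weight to both outcomes. So if $f(\alpha)=0$, then $f$ stays zero throughout, and we omit the first term. Initially, $\Phi(\alpha)\le1+\delta$.

Split a fractional agent $i$ as in Lemma 6.2, and average over the two outcomes. The value of $f$ is unchanged, and $U$ falls by $\pi$. The squared term rises by $\pi(1-\pi)(\Pi(\gamma^1)-\Pi(\gamma^0))^2\le\pi$. One outcome therefore does not increase $\Phi$, and we move to it.

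After at most $n$ steps, we reach $\alpha'$ with no fractional agents and $\Phi(\alpha')\le1+\delta$. This bounds $f(\alpha')$ and gives $\Pi(\alpha')\le\Pi(\alpha)+\sqrt{B(1+1/\delta)}$. Finally, $\alpha'$ changes at most $|O|+\Pi(\alpha')$ agents. ∎

### 6.2 Prices and the main algorithm

The next lemma takes the place of Lemma 5.1. Write $\varphi_0(t):=\varphi(t)+t$.

**Lemma 6.4** (L0 prices). Given a positive allocation $m$ and $\varepsilon\in(0,1]$, one can compute an admissible $\alpha$ and a vector $g\ge0$, in time polynomial in the input length and $1/\varepsilon$, such that:

1. $f(\alpha)-f(\beta)\le\sum_{i:\,\beta_i\ne\alpha^{(0)}_i}g_i$ for every $\beta\in[l,u]$;
2. $g^Tm\le(1+\varepsilon)\varphi_0(f(\alpha))$;
3. $|O|+\Pi(\alpha)\le\|m\|_1$.

*Proof.* For $i\in O$, let $[a_i,h_i]=[l_i,u_i]$. For $i\notin O$, let $a_i=\alpha^{(0)}_i$, and let $h_i=u_i$ unless $i$ belongs to $R':=\{i\in R:m_i<1\}$. We choose the remaining coordinates so that
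$$\frac{m_i}{1+\varepsilon}\le\pi_i(h)\le m_i\qquad(i\in R').\tag{7}$$

To do so, write $h_i=\alpha^{(0)}_i+\xi_i(u_i-\alpha^{(0)}_i)$ and start from $\xi_i=m_i/M(l)_{ii}$. Then $\pi_i(h)\le\xi_iM(h)_{ii}\le m_i$. While some $i\in R'$ violates the lower bound in (7), multiply $\xi_i$ by $1+\varepsilon$.

Because $\xi_i\le\pi_i(h)$, this step keeps $\xi_i<1$. It multiplies $\pi_i(h)$ by at most $1+\varepsilon$, and by Lemma 6.1 it increases no other $\pi_j(h)$. The upper bounds in (7) are therefore preserved. Each coordinate is updated at most $\log_{1+\varepsilon}M(l)_{ii}$ times, which is polynomial in the input length and $1/\varepsilon$.

Let $\alpha$ be the optimum of $[a,h]$. Set $g_i=0$ for $i\in O$, and otherwise set
$$g_i:=r_i\left[a_is_i+(y_i-s_i)_+(u_i-h_i)\frac{\Delta_i(h_i;h)}{\Delta_i(u_i;h)}\right].$$

For claim 1, apply Lemma 4.1. The term of agent $i$ vanishes if $i\in O$ or $\beta_i=\alpha^{(0)}_i$. Otherwise it is at most $g_i$, since $(t-h_i)/\Delta_i(t;h)$ increases for $t\ge h_i$.

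For claim 2, the second term of $g_i$ is nonzero only if $i\in R'$. In that case, (7) and (6) give
$$m_i(u_i-h_i)\frac{\Delta_i(h_i;h)}{\Delta_i(u_i;h)}\le(1+\varepsilon)\,\xi_i(u_i-h_i)\le(1+\varepsilon)\frac{(h_i-a_i)(1-h_i)}{1-a_i}.$$
Hence $m_ig_i\le r_i\big(2a_is_i+(1+\varepsilon)w_i\big)$ for every $i$. The claim follows from (4) and Lemma 4.2.

For claim 3, note that $\pi_i(h)=1\le m_i$ on $R\setminus R'$, so $\Pi(h)\le\sum_{i\in R}m_i$. Pass from $h$ to $\alpha$ by lowering one coordinate at a time to $a_i$. For $i\in R$, this does not increase $\Pi$, by Lemma 6.2. For $i\in O$, it increases $\Pi$ by at most 1, by Lemma 6.1. Therefore
$$|O|+\Pi(\alpha)\le2|O|+\sum_{i\in R}m_i\le\|m\|_1.\qquad∎$$

**Theorem 6.5.** For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with the following property. Given an instance satisfying the convergence condition, an integer budget $k\ge1$ and $\lambda\ge1$, it returns $\alpha\in[l,u]$ with
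$$\|\alpha-\alpha^{(0)}\|_0\le(1+\varepsilon)\lambda k\qquad\text{and}\qquad f(\alpha)\le\mathrm{OPT}_0(k)+\frac{\varphi_0(f(\alpha))}\lambda.$$
In particular, $f(\alpha)\le\mathrm{OPT}_0(k)+2/\lambda$. Moreover, $f(\alpha)\le(1+\delta)\mathrm{OPT}_0(k)$ whenever $\delta>0$ and $\lambda\ge(1+1/\delta)(3+\ln n)$.

*Proof.* By rescaling $\varepsilon$, it suffices to change at most $(1+\varepsilon)^4\lambda k$ agents, with $1/\varepsilon$ an integer. If $k<2/\varepsilon^3$, enumerate all target sets and solve the problem exactly by Lemma 2.2.

Otherwise, run Algorithm 1 with the rule of Lemma 6.4 and $B=(1+\varepsilon)^3\lambda k$. Apply Lemma 5.2 with $b=k$ to the indicator vector of an optimal target set. By claims 1 and 2 of Lemma 6.4 and inheritance, the returned vector $\bar\alpha$ has a value $\bar f$ with
$$\bar f\le\mathrm{OPT}_0(k)+\frac{\varphi_0(\bar f)}{(1+\varepsilon)\lambda}.$$

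By claim 3, we can round $\bar\alpha$ using Lemma 6.3 with parameter $\varepsilon/\lambda$. The result $\alpha$ changes at most
$$B+\sqrt{2\lambda B/\varepsilon}\le B\Big(1+\sqrt{2/(\varepsilon k)}\Big)\le(1+\varepsilon)B$$
agents.

If $f(\alpha)\le\bar f$, the guarantee is inherited. Otherwise, using $\varphi_0(t)\ge2t$ and the monotonicity of $\varphi_0$,
$$f(\alpha)-\mathrm{OPT}_0(k)\le\frac{\varepsilon\bar f}\lambda+\frac{\varphi_0(\bar f)}{(1+\varepsilon)\lambda}\le\Big(\frac\varepsilon2+\frac1{1+\varepsilon}\Big)\frac{\varphi_0(\bar f)}\lambda\le\frac{\varphi_0(f(\alpha))}\lambda.$$
The two consequences follow from $\varphi_0(t)\le2$ and $\varphi_0(t)\le(3+\ln n)\,t$. ∎

## 7 Conclusion

Under the Small-Set Expansion Hypothesis, it is NP-hard to tell whether a given budget can move the average opinion almost to 0 or must leave it almost at 1. With extra budget, the problem becomes tractable on every network satisfying the convergence condition. For both the L0 and L1 budgets, a factor $O(1/\delta)$ suffices for additive error $\delta$, and a factor $O(\delta^{-1}\log n)$ suffices for ratio $1+\delta$. Under the same hypothesis and P ≠ NP, additive error $\delta$ requires a factor $\delta^{-1+o(1)}$. This gives bicriteria answers to the approximability questions of [1] and [3].

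Some gaps remain. The additive bounds differ by a factor $e^{O(\sqrt{\ln\lambda})}$. For a constant ratio, Theorem 3.5 shows that the enlargement must be unbounded, but it does not show that order $\log n$ is necessary. Finally, the hard instances are directed, so undirected networks may allow stronger guarantees.

## References

[1] R. Abebe, J. Kleinberg, D. Parkes and C. E. Tsourakakis. Opinion dynamics with varying susceptibility to persuasion. KDD 2018. arXiv:1801.07863.

[2] T-H. H. Chan, Z. Liang and M. Sozio. Revisiting opinion dynamics with varying susceptibility to persuasion via non-convex local search. WWW 2019.

[3] C. S. Lee. Budgeted opinion dynamics with varying susceptibility to persuasion. Final report, The University of Hong Kong, 2021.

[4] T-H. H. Chan and C. S. Lee. On the hardness of opinion dynamics optimization with $L_1$-budget on varying susceptibility to persuasion. arXiv:2105.04105, 2021.

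[5] R. Abebe, T-H. H. Chan, J. Kleinberg, Z. Liang, D. Parkes, M. Sozio and C. E. Tsourakakis. Opinion dynamics with varying susceptibility to persuasion via non-convex local search. arXiv:2011.02583, 2020.

[6] N. Marumo, A. Miyauchi, A. Takeda and A. Tanaka. A projected gradient method for opinion optimization with limited changes of susceptibility to persuasion. CIKM 2021. arXiv:2108.09865.

[7] A. Gionis, E. Terzi and P. Tsaparas. Opinion maximization in social networks. SDM 2013.

[8] A. Désir, V. Goyal, D. Segev and C. Ye. Constrained assortment optimization under the Markov chain-based choice model. *Management Science* 66(2), 2020.

[9] P. Raghavendra, D. Steurer and M. Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.

[10] P. Austrin, T. Pitassi and Y. Wu. Inapproximability of treewidth, one-shot pebbling, and related layout problems. APPROX 2012. arXiv:1109.4910.

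[11] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. ICALP 2017. arXiv:1607.05133.

[12] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.

[13] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing* 37(2), 2007.

[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 3. Springer, 1988.

[15] L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability* 31, 2018.
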